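\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on the Cross Term of Mixed Policy Gradients,\\ Including the Deterministic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of backpropagating through a simulator while holding its discrete decisions fixed. Alvo, Russo and Kanoria (2026) call this bias the cross term. When the discrete policy is an $\epsilon$-best response, they bound it by $\epsilon L_\pi L_s(1+C\gamma/(1-\gamma))$. Here $L_\pi$ is the steepness of the policy, $L_s$ is the sensitivity of the state, and $C\epsilon$ bounds the suboptimality at every state. Under the same assumptions, we find the best possible constant for every $C$ and $\gamma$. It is at most $(1+\log C)/\sqrt{1-\gamma}$, so the assumption involving $C$ can be removed at the price of a logarithm. We then treat the deterministic limit, which they left open. When the continuous policy acts on the dynamics through additive noise, the cross term vanishes uniformly over all measurable $\epsilon$-best responses, in every regular model, if and only if the noise has a density in $W^{1,1}$. For smooth simulators we determine the optimal rate for each such density. With finite Fisher information it is $\sqrt\epsilon$, with no dependence on $L_\pi$ or $C$ and no margin condition. As a consequence, decentralized training reaches approximately stationary policies.
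\end{abstract}

\section{Introduction}

Many control problems pair a discrete decision, such as whether to place an order, with a continuous one, such as how much to order. Given a differentiable simulator, a simple way to train the continuous controller is to record the discrete decisions along a trajectory and backpropagate with those decisions frozen. This pathwise (PW) gradient needs no access to the internals of the discrete policy. It is biased, because moving the state would also have changed later discrete decisions.

Alvo, Russo and Kanoria \cite{ark} identify this bias as the \emph{cross term} $\cC$ of their mixed gradient. Their Theorem~2 states that, if the discrete policy is an $\epsilon$-best response to the continuous one, then
\begin{equation}\label{eq:ark}
\|\cC\|\le \epsilon\,L_\pi L_s\Bigl(1+\frac{C\gamma}{1-\gamma}\Bigr).
\end{equation}
Here $\gamma$ is the discount factor, $L_\pi$ bounds the state gradient of the policy's log-probabilities, $L_s$ bounds the sensitivity of the state to the continuous parameters, and $C\epsilon$ bounds the suboptimality from every initial state.

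However, $C$ and $L_\pi$ cannot both remain bounded as the discrete policy converges to a best response that switches between modes. Proposition~\ref{prop:floor} shows that one nondegenerate switching point keeps the right side of \eqref{eq:ark} above a positive constant for all steep policies, however small $\epsilon$ is. The analysis of nearly deterministic policies is left as future work in \cite{ark}. Does the cross term still vanish in that regime, and how fast?

\medskip\noindent
{\bf Main contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{The optimal constant.} Under the assumptions of \eqref{eq:ark}, we replace the factor $1+C\gamma/(1-\gamma)$ by an explicit $\Gamma(C,\gamma)\le(1+\log C)/\sqrt{1-\gamma}$. We show that it cannot be lowered for any $C$ or $\gamma$ (Theorem~\ref{thm:sharp}).
\item \textbf{The deterministic limit.} If the continuous policy acts through additive noise with a $W^{1,1}$ density, we bound the cross term for \emph{every} measurable discrete policy, without $C$ or $L_\pi$ (Theorem~\ref{thm:noise}). This gives a stationarity guarantee for decentralized training (Corollary~\ref{cor:train}).
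\item \textbf{Matching lower bounds.} For smooth simulators, our rate in $\epsilon$ is optimal for each $W^{1,1}$ density. For every other noise law, the cross term can stay bounded away from zero as $\epsilon\to0$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent
{\bf Overview of related work.}
The mixed gradient of \cite{ark} builds on stochastic computation graphs \cite{schulman}. We know of no earlier improvement of \eqref{eq:ark}. That an exactly optimal decision may be frozen during differentiation is the envelope principle \cite{danskin,milgrom}. Piterbarg \cite{piterbarg} and Chen and Liu \cite{chenliu} use it to compute pathwise sensitivities of options with early exercise. Anand et al.\ \cite{anand} give an envelope property and bias bounds for co-design with continuous actions and differentiable policies. Our concern is discrete policies whose only known property may be a nearly optimal value. The reversed {\L}ojasiewicz inequalities of Mei et al.\ \cite{mei} also bound a gradient by a suboptimality gap. They apply to tabular softmax policies and depend on the smallest action gap, which is zero near a switching boundary.

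Our proofs borrow several classical ideas. Theorem~\ref{thm:sharp} uses Burkholder's method of special functions for martingale inequalities \cite{osekowski}. Theorem~\ref{thm:noise} uses likelihood-ratio derivatives \cite{glynn}, Bismut's device of offsetting an adapted shift of the noise by a change of measure \cite{bismut}, and the fact that a smooth nonnegative function has a small derivative wherever it is small \cite{glaeser}.

\medskip\noindent
{\bf Limited scope.}
Like the theory in \cite{ark}, ours concerns discounted problems with bounded costs, so it does not directly cover quadratic costs on an unbounded state space. Theorem~\ref{thm:noise} needs an assumption on the noise that \eqref{eq:ark} does not. It is sharp in $\epsilon$, but we have not optimized its dependence on the horizon. We study bias only and report no experiments.

\section{Problem Description}

\subsection{Hybrid MDPs with exogenous randomness}

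The state lies in an open set $\cS\subseteq\R^d$, and the discrete action, or \emph{mode}, lies in a finite set $\cX$. A continuous policy with parameter $\kappa$, ranging over an open subset of a Euclidean space, supplies the continuous action. Substituting it into the model gives closed-loop dynamics and costs
\[
s_{t+1}=f_\kappa(s_t,x_t,\xi_t),\qquad c_\kappa(s_t,x_t)\in[0,\bar c\,],
\]
where $\bar c>0$. The disturbances $\xi_t$ are i.i.d.\ and independent of $s_0$, whose law does not depend on $\kappa$. If the realized cost depends on $\xi_t$, then $c_\kappa$ denotes its mean over $\xi_t$. All maps are Borel. We fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$.

A \emph{discrete policy} is any Borel kernel $\pi(x\mid s)$. Its cost is
$J(\pi,\kappa)=\E\sum_{t\ge0}\gamma^tc_\kappa(s_t,x_t)$,
and its value functions are $V_\pi(s)$ and $Q_\pi(s,x)$.

\subsection{Best responses}

For fixed $\kappa$, let $V^*$ be the bounded solution of the Bellman equation
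\[
V^*(s)=\min_x Q^*(s,x),\qquad Q^*(s,x)=c_\kappa(s,x)+\gamma\E V^*(f_\kappa(s,x,\xi)).
\]
Put $J^*(\kappa)=\E V^*(s_0)$ and $A=Q^*-V^*\in[0,\bar cH]$. For $\epsilon>0$, we call $\pi$ an \emph{$\epsilon$-best response} if $J(\pi,\kappa)\le J^*(\kappa)+\epsilon$.

A random mode sequence is \emph{nonanticipative} if each $\xi_t$ is independent of $(s_0,x_{0:t},\xi_{0:t-1})$. For any such sequence and any initial law, telescoping the Bellman equation gives the performance difference identity \cite{kakade}
\begin{equation}\label{eq:pdl}
\E\sum_{t\ge0}\gamma^tc_\kappa(s_t,x_t)-\E V^*(s_0)=\E\sum_{t\ge0}\gamma^tA(s_t,x_t)\ \ge 0 .
\end{equation}

\section{Pathwise gradients and the cross term}

Write $s_t(\kappa)$ for the state obtained by replaying a fixed initial state, mode sequence and disturbance sequence. The PW gradient is
\[
\cP=\cP(\pi,\kappa)=\E\sum_{t\ge0}\gamma^t\,\nabla_\kappa\bigl[c_\kappa(s_t(\kappa),x_t)\bigr].
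\]
Theorem~1 of \cite{ark} assumes that the model and both policy components are continuous and a.e.\ differentiable, and that the costs and the gradients of the per-period costs and log-probabilities are uniformly bounded. It concludes that $\nabla_\kappa J=\cP+\cC$, where
\begin{equation}\label{eq:cross}
\cC=\E\sum_{t\ge0}\gamma^t\,\nabla_\kappa\log\pi(x_t\mid s_t(\kappa))\;Q_\pi(s_t,x_t).
\end{equation}
Section~\ref{sec:sharp} bounds the expression \eqref{eq:cross}. In Section~\ref{sec:limit} the policy may be discontinuous, and there we define $\cC:=\nabla_\kappa J-\cP$. The two definitions agree whenever the theorem just quoted applies.

\section{The cross term grows only logarithmically in the uniformity constant}\label{sec:sharp}

We first keep the hypotheses of \eqref{eq:ark}, which we need only at the pair $(\pi,\kappa)$ under study. The remaining hypothesis in \cite{ark}, the existence of a statewise best response, follows here from the Bellman equation.

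\begin{assumption}[Conditions of \cite{ark}]\label{ass:ark}
The policy $\pi$ is an $\epsilon$-best response, and there are constants $C\ge1$, $L_\pi$ and $L_s$ such that:
\begin{enumerate}[leftmargin=*,noitemsep]
\item \textbf{Uniformity.} $V_\pi(s)-V^*(s)\le C\epsilon$ for all $s$.
\item \textbf{Bounded sensitivities.} $\|\nabla_s\log\pi(x\mid s)\|\le L_\pi$ for all $(s,x)$, and $\|\nabla_\kappa s_t(\kappa)\|\le L_s$ for all $t$ along every trajectory.
\end{enumerate}
\end{assumption}

Define
\[
r=\frac{1-\sqrt{1-\gamma^2}}{\gamma}\in(0,\gamma),\qquad
\Gamma(C,\gamma)=\min_{n\in\{0,1,2,\dots\}}\Bigl\{n+\frac{\gamma C\,r^n}{1-r}\Bigr\}.
\]

\begin{theorem}[Optimal constant]\label{thm:sharp}
Under Assumption~\ref{ass:ark},
\[
\|\cC\|\ \le\ \epsilon L_\pi L_s\,\Gamma(C,\gamma)\ \le\ \epsilon L_\pi L_s\,\frac{1+\log C}{\sqrt{1-\gamma}} .
\]
For every $C\ge1$ and $\gamma\in(0,1)$, the supremum of $\|\cC\|/(\epsilon L_\pi L_s)$ over models and policies satisfying Assumption~\ref{ass:ark} equals $\Gamma(C,\gamma)$.
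\end{theorem}

Taking $n=0$ shows that $\Gamma$ is always smaller than the factor in \eqref{eq:ark}. For $\gamma=0.99$ and $C=100$, that factor is $9901$, while $\Gamma<40$.

The proof is in Appendix~\ref{app:sharp}. The scores in \eqref{eq:cross} are martingale differences, so their running sum is rarely much larger than $L_\pi L_s\sqrt H$ within the effective horizon. Uniformity limits how much regret can be placed on those rare paths. In the extremal example, regret is incurred each time a random walk sets a new maximum above a given level.

Since $V_\pi-V^*\le\bar cH$ always holds, we may take $C=\bar cH/\epsilon$.

\begin{corollary}[No uniformity assumption]
If $\pi$ is an $\epsilon$-best response with $\epsilon\le\bar cH$ and part 2 of Assumption~\ref{ass:ark} holds, then
$\|\cC\|\le L_\pi L_s\sqrt H\,\epsilon\,\bigl(1+\log(\bar cH/\epsilon)\bigr)$.
\end{corollary}

The dependence on $C$ matters whenever the best response switches modes. Call $\bar s$ a \emph{switching point} with constants $\alpha,h_0>0$ if $\cS$ contains the closed ball of radius $h_0$ about $\bar s$ and
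\[
\sup_{\|s-\bar s\|\le h}A(s,x)\ge\alpha h\qquad\text{for all }x\in\cX,\ h\in(0,h_0].
\]
This holds, for some constants, if the functions $Q^*(\cdot,x)$ are differentiable at $\bar s$ and two modes that are optimal at $\bar s$ have different gradients there.

\begin{proposition}\label{prop:floor}
If there is a switching point, then Assumption~\ref{ass:ark} forces
$C\epsilon\ge\frac{\alpha}{e|\cX|}\min\{h_0,1/L_\pi\}$.
In particular, when $L_\pi\ge1/h_0$, the right side of \eqref{eq:ark} is at least $\alpha\gamma HL_s/(e|\cX|)$.
\end{proposition}

\begin{example}[Logistic policies]\label{ex:logistic}
Let $s_{t+1}=\kappa+w_t$ at $\kappa=0$, with $s_0$ and the $w_t$ standard normal. Let the cost be $1+x\tanh s$ for $x\in\{0,1\}$, and let $\pi(1\mid s)=1/(1+e^{Ls})$. The expected one-period regret at $s$ is $|\tanh s|/(1+e^{L|s|})$. As $L\to\infty$ we therefore have $\epsilon\asymp L^{-2}$, $C\asymp L$ and $L_\pi=L$. The bound \eqref{eq:ark} stays of order one, while Theorem~\ref{thm:sharp} gives $O(\log L/L)$.
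\end{example}

\section{Regular noise makes the cross term vanish in the deterministic limit}\label{sec:limit}

Theorem~\ref{thm:sharp} says nothing about threshold rules or other policies with $L_\pi=\infty$. For these policies, smoothness has to come from the environment.

\begin{assumption}[Additive noise and first-order regularity]\label{ass:noise}\leavevmode
\begin{enumerate}[leftmargin=*,noitemsep]
\item \textbf{Noise.} We have $\xi_t=(w_t,\zeta_t)$, where $w_t\in\R^k$ has law $\nu$ and is independent of $\zeta_t$, and
\[
f_\kappa(s,x,\xi)=F\bigl(s,x,m_\kappa(s,x)+w,\zeta\bigr).
\]
\item \textbf{Differentiability.} The maps $m_\kappa$ and $c_\kappa$ are Lipschitz in $\kappa$ uniformly in $(s,x)$, the former with constant $L_m>0$. For each fixed mode sequence, almost surely, the maps $(s,y)\mapsto F(s,x,y,\zeta)$, $(\kappa,s)\mapsto m_\kappa(s,x)$ and $(\kappa,s)\mapsto c_\kappa(s,x)$ are differentiable at every point visited.
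\item \textbf{Growth.} For fixed $s_0$, modes and $\zeta$, let $g_t(w)$ be the cost in period $t$ as a function of $w=w_{0:t-1}$. There are constants $\ell_t$, with $\ell_0=0$, such that always
\[
|g_t(w+h)-g_t(w)|\le\ell_t\|h\|_\infty,\qquad \Lambda:=\sum_t t^2\gamma^t\ell_t<\infty,
\]
where $\|h\|_\infty=\max_j\|h_j\|$.
\end{enumerate}
\end{assumption}

\begin{example}[Process noise and exploration noise]
Part 1 holds for $s_{t+1}=m_\kappa(s_t,x_t)+w_t$. It also holds for arbitrary dynamics when the continuous action is $m_\kappa(s_t,x_t)+w_t$, as in the gradient experiments of \cite{ark}. In the second case the next state need not have a density.
\end{example}

We measure the smoothness of the simulator by its Taylor remainder,
\[
\tau(\eta)=\frac1\eta\sum_t\gamma^t\,\E\Bigl[\max_{x_{0:t}}\ \sup_{\|h\|_\infty\le\eta}\bigl|g_t(w+h)-g_t(w)-Dg_t(w)[h]\bigr|\Bigr].
\]
This quantity does not depend on $\pi$. The maximum is over a finite set and the remainder is at most $2\ell_t\eta$, so $\tau(\eta)\to0$ as $\eta\downarrow0$ by dominated convergence.

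We call the model \emph{smooth} if $\tau(\eta)\le\Lambda_2\eta$ for some $\Lambda_2$ and all $\eta>0$. For instance, suppose $F$, $m_\kappa$ and $c_\kappa$ have bounded first and second derivatives, and $\|\nabla_sf_\kappa\|\le\lambda$ for some $\lambda\ge1$ with $\gamma\lambda^2<1$. The chain rule bounds the first two derivatives of $g_t$ by $O(t\lambda^t)$ and $O(t^3\lambda^{2t})$. Hence part 3 holds and the model is smooth.

The notation $p\in W^{1,1}$ means that the density $p$ has an integrable weak gradient. For such a density of $\nu$, let $\psi=-\nabla p/p$, with $\psi=0$ where $p=0$. Define
\[
\Psi(a)=\sup_{\|z\|\le1}\E\bigl(|z\cdot\psi(w_0)|-a\bigr)_+,\qquad \mu=\Psi(0),\qquad
\omega(\epsilon)=\inf_{a\ge0}\{a\epsilon+\Psi(a)\}.
\]
Since $\E\|\psi(w_0)\|<\infty$, we have $\Psi(a)\to0$ as $a\to\infty$. The ratio $\omega(\epsilon)/\epsilon$ is a version of the conditional value-at-risk \cite{rockafellar} of the noise score.

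\begin{theorem}[A bound for every discrete policy]\label{thm:noise}
Suppose Assumption~\ref{ass:noise} holds and $\nu$ has a density in $W^{1,1}$. Then $J(\pi,\cdot)$ is differentiable at $\kappa$ for every discrete policy $\pi$. If $\pi$ is an $\epsilon$-best response, then for every $a>0$,
\begin{equation}\label{eq:main}
\|\cC\|\le L_m\Bigl(4a\epsilon+3\bar cH^3\Psi(a)+\frac{3\bar cH^4\mu^2+2\mu\Lambda}{a}+\tau(1/a)\Bigr).
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item The supremum of $\|\cC\|$ over all $\epsilon$-best responses tends to zero with $\epsilon$.
\item If the model is smooth, then $\|\cC\|\le K(\sqrt\epsilon+\omega(\epsilon))$, with $K$ independent of $\pi$ and $\epsilon$.
\item If the model is smooth and $I:=\sup_{\|z\|\le1}\E(z\cdot\psi(w_0))^2$ is finite, then
\[
\|\cC\|\le K_I\sqrt\epsilon,\qquad K_I=4L_m\bigl(4\bar cH^4I+2\sqrt I\,\Lambda+\Lambda_2\bigr)^{1/2}.
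\]
\end{enumerate}
\end{theorem}

For isotropic Gaussian noise with variance $\sigma^2$ per coordinate, $I=\sigma^{-2}$ in every dimension.

The proof, in Appendix~\ref{app:noise}, never differentiates $\pi$. We let $\pi$ observe a second system whose noise is slightly shifted, and we apply its decisions to the original system. These decisions are nonanticipative, so their cost is at least $J^*$ for every shift. At zero shift their cost is at most $J^*+\epsilon$. The cross term is the slope of this cost at zero, and the regularity of the noise prevents that slope from being large.

Neither the condition on the noise nor the rate can be improved. Call a policy \emph{regular} if it is positive and smooth with bounded log-gradients. In the models constructed below, formula \eqref{eq:cross} applies to every regular policy.

\begin{theorem}[Lower bounds for every noise law]\label{thm:lower}
For every $\gamma\in(0,1)$ and every law $\nu$ on $\R^k$, there are a smooth model satisfying Assumption~\ref{ass:noise} and a constant $K_0>0$ with the following property.
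\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item If $\nu$ has a density in $W^{1,1}$, then for all small $\epsilon$ some regular $\epsilon$-best response has $\|\cC\|\ge K_0(\sqrt\epsilon+\omega(\epsilon))$.
\item Otherwise, for every $\epsilon>0$ some regular $\epsilon$-best response has $\|\cC\|\ge K_0$.
\end{enumerate}
\end{theorem}

The worst-case rate over smooth models is thus $\sqrt\epsilon$ for Gaussian, logistic and Laplace noise. For gamma noise with shape $\theta\in(1,2)$ we have $\Psi(a)\asymp a^{1-\theta}$, and the rate is $\epsilon^{1-1/\theta}$. For uniform, exponential or discrete noise, near-optimality alone does not make the cross term small.

Finally, Theorem~\ref{thm:noise} justifies training the two components separately. The discrete policy may come from any solver, and the continuous update uses only the modes it selects.

\begin{corollary}[Decentralized training]\label{cor:train}
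Let $\kappa$ range over a whole Euclidean space, and suppose the hypotheses of Theorem~\ref{thm:noise}(iii) hold at every $\kappa$ with the same constants. Suppose each replayed cost $\kappa\mapsto c_\kappa(s_t(\kappa),x_t)$ has a $\beta_t$-Lipschitz gradient, with $0<\beta:=\sum_t\gamma^t\beta_t<\infty$. Let $\pi_i$ be any $\epsilon$-best response to $\kappa_i$, and set $\kappa_{i+1}=\kappa_i-\cP(\pi_i,\kappa_i)/\beta$. Then
\[
\min_{0\le i<N}\|\nabla_\kappa J(\pi_i,\kappa_i)\|\le\sqrt{2\beta(\bar cH/N+\epsilon)}+K_I\sqrt\epsilon .
\]
\end{corollary}

\section{Conclusion}

When the discrete policy has bounded log-gradients, the worst-case cross term is exactly $\epsilon L_\pi L_s\Gamma(C,\gamma)$. When the policy is unrestricted, the worst case is governed by the noise. It has order $\sqrt\epsilon+\omega(\epsilon)$ for smooth models with a $W^{1,1}$ noise density, and it need not vanish for any other law. In particular, Gaussian exploration in the continuous action controls the bias of PW updates even for deterministic discrete policies.

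\appendix

\paragraph{Organization of the appendix.}
Appendix~\ref{app:A} proves the results of Section~\ref{sec:sharp}, and Appendix~\ref{app:B} proves those of Section~\ref{sec:limit}. The two can be read independently.

\section{Policies with bounded log-gradients}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use throughout that $\frac\gamma2(r+r^{-1})=1$.

\paragraph{The upper bound.}
Assume $L_\pi L_s>0$, since otherwise $\cC=0$. Fix a unit vector $u$, and let $\E_t$ denote expectation given $(s_0,x_{0:t-1},\xi_{0:t-1})$. Put $\Delta=C\epsilon$ and
\[
Z_t=\frac{u\cdot\nabla_\kappa\log\pi(x_t\mid s_t(\kappa))}{L_\pi L_s},\qquad A_t=A(s_t,x_t),\qquad D_t=V_\pi(s_t)-V^*(s_t).
\]
Then $|Z_t|\le1$, $Z_0=0$ and $0\le D_t\le\Delta$. Also $\E_tZ_t=0$, because the probabilities $\pi(\cdot\mid s)$ sum to one. The Bellman equations give
\[
Q_\pi(s_t,x_t)=V^*(s_t)+A_t+\gamma\E_t[D_{t+1}\mid x_t],\qquad D_t=\E_t[A_t+\gamma D_{t+1}].
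\]
The term $V^*(s_t)$ contributes nothing to \eqref{eq:cross}. Hence $u\cdot\cC/(L_\pi L_s)=\lim_{N\to\infty}\E W_0$, where for a given $N\ge1$
\[
W_t=\E_t\sum_{j=t}^{N-1}\gamma^{j-t}Z_j(A_j+\gamma D_{j+1}),\qquad 0\le t\le N.
\]

Let $\chi:\R\to(0,\infty)$ interpolate linearly the values $\chi(n)=r^n/(1-r)$ at the integers $n\ge0$, and extend it with slope $-1$ on $(-\infty,0]$. Its slope on $[n,n+1]$ is $-r^n$. So $\chi$ is convex and has slope $-1$ on all of $(-\infty,1]$. Moreover,
\begin{equation}\label{eq:chi}
\tfrac\gamma2\bigl(\chi(\alpha-1)+\chi(\alpha+1)\bigr)=\chi(\alpha)\qquad\text{for }\alpha\ge1,
\end{equation}
since this holds at integers and both sides are affine between consecutive integers.

We claim that, almost surely,
\begin{equation}\label{eq:induct}
W_t\le\alpha D_t+\Delta\chi(\alpha)\qquad\text{for all }\alpha\in\R .
\end{equation}
By continuity in $\alpha$, it suffices to prove this for each fixed $\alpha$. We use backward induction on $t$. At $t=N$ the left side is zero. The right side is nonnegative because $\chi(\alpha)\ge\max\{0,-\alpha\}$ and $0\le D_N\le\Delta$.

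Suppose the claim holds at $t+1$, and let $\alpha\ge1$. Applying it with $\alpha-Z_t$ in place of $\alpha$ gives
\begin{align*}
W_t&=\E_t\bigl[Z_t(A_t+\gamma D_{t+1})+\gamma W_{t+1}\bigr]\\
&\le\E_t\bigl[Z_tA_t+\alpha\gamma D_{t+1}\bigr]+\gamma\Delta\,\E_t\chi(\alpha-Z_t).
\end{align*}
Since $Z_tA_t\le\alpha A_t$, the first term is at most $\alpha D_t$. By convexity,
\[
\chi(\alpha-Z_t)\le\tfrac{1+Z_t}2\chi(\alpha-1)+\tfrac{1-Z_t}2\chi(\alpha+1),
\]
so $\E_tZ_t=0$ and \eqref{eq:chi} bound the second term by $\Delta\chi(\alpha)$. For $\alpha<1$, the case $\alpha=1$ gives
\[
W_t\le D_t+\Delta\chi(1)\le\alpha D_t+\Delta\bigl(1-\alpha+\chi(1)\bigr)=\alpha D_t+\Delta\chi(\alpha).
\]
This proves \eqref{eq:induct}.

Now $Z_0=0$ and $\gamma\E D_1\le\E D_0\le\epsilon$. Therefore $\E W_0=\gamma\E W_1\le n\epsilon+\gamma C\epsilon\,\chi(n)$ for every integer $n\ge0$. Letting $N\to\infty$ and optimizing over $n$ and $u$ yields $\|\cC\|\le\epsilon L_\pi L_s\Gamma(C,\gamma)$.

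\paragraph{The size of $\Gamma$.}
We have
\[
\log(1/r)\ge1-r=\frac{2\sqrt{1-\gamma}}{\sqrt{1+\gamma}+\sqrt{1-\gamma}}\ge\sqrt{1-\gamma}.
\]
If $\gamma C\le1$, the choice $n=0$ gives $\Gamma\le1/(1-r)\le1/\sqrt{1-\gamma}$. Otherwise put $y=\log(\gamma C)/\log(1/r)$, $n=\lceil y\rceil$ and $\theta=n-y\in[0,1)$. Convexity gives $r^\theta\le1-\theta(1-r)$, so
\[
\Gamma\le y+\theta+\frac{r^\theta}{1-r}\le y+\frac1{1-r}\le\frac{1+\log C}{\sqrt{1-\gamma}} .
\]

\paragraph{Optimality.}
Fix $\delta\in(0,1/2)$ and put
\[
C'=\frac{C}{1+\delta},\qquad d_0=\frac{r}{\gamma(1-r)},\qquad \epsilon=\frac{d_0}{C'}.
\]
If $\gamma C'\le1$, let $n=0$ and $\xi\equiv0$. Otherwise choose $n\ge1$ and a law for $\xi$ on $\{n-1,n\}$ such that $\E r^\xi=1/(\gamma C')$.

The modes are $x=\pm1$. The states are the real numbers $i+y$ with $i\in\{-1,0,1,\dots\}$ and $|y|<\delta$, and $s_0=-1$. The continuous action is the scalar $\kappa\in(-\delta,\delta)$, and we work at $\kappa=0$. The model and the policy are as follows.
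\begin{itemize}[leftmargin=*,noitemsep]
\item At $-1+y$, the policy is uniform, the cost is $2(\epsilon-\gamma d_0)_+\one\{x=1\}$, and the next state is $\xi+\kappa$.
\item At $i+y$ with $i\ge0$, the policy is $\pi(x\mid i+y)=(1+xy)/2$, the cost is $\one\{i=0,\,x=1\}$, and the next state is $(i-x)_++\kappa$.
\end{itemize}
All maps are smooth in the state and in $\kappa$. We may take $L_s=1$ and $L_\pi=1/(1-\delta)$. Mode $-1$ is always free, so $V^*=0$.

For $t\ge1$ the modes are independent fair signs, and the score in \eqref{eq:cross} equals $x_t$. Let $M_t=x_1+\dots+x_t$. Expanding $Q_\pi$ as a sum of future costs gives
\[
\cC=\E\sum_{t\ge1}\gamma^tM_t\,c_\kappa(s_t,x_t).
\]
Given $\xi_0=i$, the state is the walk $i-M_t$ reflected at zero. So the costs after period $0$ are unit payments at the times $T_j=\min\{t:M_t=j\}$ for $j>i$. Optional stopping for the martingale $\gamma^tr^{-M_t}$ gives $\E\gamma^{T_j}=r^j$. Hence
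\[
\gamma V_\pi(i)=\sum_{j>i}r^j=\gamma d_0r^i .
\]
Thus $V_\pi=(\epsilon-\gamma d_0)_++\gamma d_0\E r^\xi=\epsilon$ on the initial interval, in both cases. For $i\ge0$, moving from $i$ to $i+y$ multiplies each first-step probability by at most $1+\delta$ and changes nothing else. So $V_\pi(i+y)\le(1+\delta)d_0=C\epsilon$, and Assumption~\ref{ass:ark} holds.

For $i\ge0$ in $\{n-1,n\}$,
\[
\sum_{j>i}jr^j=\gamma d_0r^i\Bigl(i+\frac1{1-r}\Bigr)=\gamma d_0\Bigl(nr^i+\frac{r^n}{1-r}\Bigr).
\]
Averaging over $i=\xi_0$ gives $\cC=\epsilon\bigl(n+\gamma C'r^n/(1-r)\bigr)\ge\epsilon\,\Gamma(C,\gamma)/(1+\delta)$. Therefore
\[
\frac{\cC}{\epsilon L_\pi L_s}\ge\frac{1-\delta}{1+\delta}\,\Gamma(C,\gamma),
\]
and we let $\delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

Choose $x$ with $\pi(x\mid\bar s)\ge1/|\cX|$, and let $h=\min\{h_0,1/L_\pi\}$. On the ball of radius $h$ about $\bar s$, the bound on the log-gradient gives $\pi(x\mid s)\ge1/(e|\cX|)$. By \eqref{eq:pdl},
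\[
C\epsilon\ge V_\pi(s)-V^*(s)\ge\pi(x\mid s)A(s,x).
\]
Taking the supremum over the ball proves the first claim. The second follows by substituting $L_\pi C\epsilon\ge\alpha/(e|\cX|)$ into \eqref{eq:ark}. \qed

\section{Arbitrary discrete policies}\label{app:B}

\subsection{A likelihood-ratio lemma}

We first record the likelihood-ratio formula in the generality we need. Let $p\in W^{1,1}$, and let $n_\vartheta(s,x)\in\R^k$ be $L$-Lipschitz in a Euclidean parameter $\vartheta$. Let $\E^\vartheta$ refer to the process
\[
x_t\sim\pi(\cdot\mid s_t),\qquad y_t\sim p\bigl(\cdot-n_\vartheta(s_t,x_t)\bigr),\qquad s_{t+1}=F(s_t,x_t,y_t,\zeta_t),
\]
with $\zeta_t$ drawn independently. Write $\cH_t=(s_0,x_{0:t},y_{0:t-1},\zeta_{0:t-1})$.

\begin{lemma}\label{lem:lr}
For every bounded Borel function $\varphi$ of $\cH_t$,
\begin{equation}\label{eq:tv}
|\E^{\vartheta'}\varphi-\E^\vartheta\varphi|\le t\mu L\|\vartheta'-\vartheta\|\sup|\varphi| .
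\end{equation}
If, almost surely under the parameter $\vartheta$, each map $\vartheta'\mapsto n_{\vartheta'}(s_j,x_j)$ is differentiable at $\vartheta$, then
\begin{equation}\label{eq:lr}
\nabla_\vartheta\E^\vartheta\varphi=\E^\vartheta\Bigl[\varphi\sum_{j<t}\nabla_\vartheta n_\vartheta(s_j,x_j)^\top\psi\bigl(y_j-n_\vartheta(s_j,x_j)\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
In $L^1$ we have $p(\cdot-z)-p=-\int_0^1z\cdot\nabla p(\cdot-\theta z)\,d\theta$. Translations are continuous in $L^1$, and $\nabla p=0$ a.e.\ on $\{p=0\}$. Hence
\begin{equation}\label{eq:shift}
\|p(\cdot-z)-p\|_1\le\mu\|z\|,\qquad \|p(\cdot-z)-p-(z\cdot\psi)p\|_1=o(\|z\|).
\end{equation}
Let $\varphi_j(\cH_j,y)$ be the mean of $\varphi$ when the process is continued from $\cH_j$ with $y_j=y$, using the parameter $\vartheta$ afterwards. Changing the parameter one period at a time gives
\[
\E^{\vartheta'}\varphi-\E^\vartheta\varphi=\sum_{j<t}\E^{\vartheta'}\!\int\varphi_j(\cH_j,y)\bigl[p(y-n_{\vartheta'}(s_j,x_j))-p(y-n_\vartheta(s_j,x_j))\bigr]dy .
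\]
Each integral is at most $\mu L\|\vartheta'-\vartheta\|\sup|\varphi|$ in absolute value, which proves \eqref{eq:tv}. By \eqref{eq:tv}, replacing $\E^{\vartheta'}$ by $\E^\vartheta$ on the right changes the sum by $O(\|\vartheta'-\vartheta\|^2)$. The second part of \eqref{eq:shift} and dominated convergence then give \eqref{eq:lr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\paragraph{Step 1: reduction to a shift of the noise.}
Apply Lemma~\ref{lem:lr} with $n_\kappa=m_\kappa$. By \eqref{eq:tv}, with costs evaluated at $(s_t,x_t)$,
\[
\E^{\kappa'}c_{\kappa'}-\E^\kappa c_\kappa=(\E^{\kappa'}-\E^\kappa)c_\kappa+\E^\kappa(c_{\kappa'}-c_\kappa)+O(\|\kappa'-\kappa\|^2).
\]
The first term is differentiable at $\kappa'=\kappa$ by \eqref{eq:lr}, and the second by dominated convergence. The left side is Lipschitz in $\kappa'$ with constant $O(t+1)$. So the discounted series defining $J$ is differentiable, term by term.

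Fix a unit vector $u$. Let $v(s,x)=\nabla_\kappa m_\kappa(s,x)u/L_m$ where this derivative exists, and $v=0$ elsewhere. Then $\|v\|\le1$. Put $v_t=v(s_t,x_t)$; inside $g_t$, the symbol $v$ stands for $v_{0:t-1}$.

For $\eta\in\R$, let $\E_\eta$ refer to the process of Lemma~\ref{lem:lr} with $n_\eta=m_\kappa+\eta v$, so that $\E_0=\E$. Put $w_t=y_t-m_\kappa(s_t,x_t)$. Then $c_\kappa(s_t,x_t)=g_t(w)$, and under $\E_\eta$ the conditional density of $w_t$ given $\cH_t$ is $p(\cdot-\eta v_t)$. Define
\[
G(\eta)=\E_\eta\sum_t\gamma^tg_t(w),\qquad R(\eta)=\E_\eta\sum_t\gamma^tA(s_t,x_t),\qquad P=\E\sum_t\gamma^tDg_t(w)[v].
\]
By \eqref{eq:pdl}, $R(0)\le\epsilon$.

Let $P_0=\E\sum_t\gamma^t\,u\cdot(\partial_\kappa c_\kappa)(s_t,x_t)$, where the partial derivative holds the state fixed. Comparing \eqref{eq:lr} for the two families gives $u\cdot\nabla_\kappa J=P_0+L_mG'(0)$.

There are countably many finite mode sequences, so the chain rule holds almost surely along the sampled modes. The vectors $\nabla_\kappa s_t(\kappa)u$ and $L_mD_ws_t[v]$ both solve
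\[
\dot s_0=0,\qquad \dot s_{t+1}=(\nabla_sF+\nabla_yF\,\nabla_sm_\kappa)\,\dot s_t+L_m\nabla_yF\,v_t .
\]
Hence $u\cdot\cP=P_0+L_mP$, and
\begin{equation}\label{eq:reduce}
u\cdot\cC=L_m\bigl(G'(0)-P\bigr).
\end{equation}

\paragraph{Step 2: replaying the decisions of the shifted system.}
Under $\E_\eta$, the pair $(w_t-\eta v_t,\zeta_t)$ has the original law of $\xi_t$ and is independent of $\cH_t$. The modes are therefore nonanticipative for these disturbances, and \eqref{eq:pdl} gives
\[
J^*\le\E_\eta\sum_t\gamma^tg_t(w-\eta v)=G(\eta)+\sum_t\gamma^t\,\E_\eta\bigl[g_t(w-\eta v)-g_t(w)\bigr].
\]
The expression in brackets is a function of $\cH_t$ bounded by $\ell_t|\eta|$. By \eqref{eq:tv}, replacing $\E_\eta$ by $\E$ changes its mean by at most $t\mu\ell_t\eta^2$. The definition of $\tau$ then yields, for $\eta\ne0$,
\begin{equation}\label{eq:replay}
0\le G(\eta)-J^*-\eta P+\mu\Lambda\eta^2+|\eta|\,\tau(|\eta|).
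\end{equation}

\paragraph{Step 3: comparing cost with regret.}
Given $\cH_t$, define
\[
\Phi_t(z)=\gamma^{t+1}\E_\zeta V^*\bigl(F(s_t,x_t,m_\kappa(s_t,x_t)+z,\zeta)\bigr),\qquad U_t(z)=\int\Phi_t(y)\,p(y-z)\,dy .
\]
We claim that $\Phi_t$ is Lipschitz with constant $\bar\ell_t:=\sum_{j>t}\gamma^j\ell_j$. Fix $\zeta$, and let $s$ and $s'$ be the next states for two values $z$ and $z'$. Run an optimal policy from $s'$, and replay its modes and disturbances from $s$. By \eqref{eq:pdl}, the replay has expected cost at least $V^*(s)$. The inputs of the two full trajectories differ only in $w_t$, so their costs in period $j>t$ differ by at most $\ell_j\|z-z'\|$. Thus $\gamma^{t+1}(V^*(s)-V^*(s'))\le\bar\ell_t\|z-z'\|$, and the claim follows by symmetry.

Consequently $\nabla U_t(z)=\int\nabla\Phi_t(y)p(y-z)\,dy$. This gradient is bounded by $\bar\ell_t$, and by \eqref{eq:shift} it is $\mu\bar\ell_t$-Lipschitz.

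By construction,
\[
\gamma^tA(s_t,x_t)=\gamma^tg_t(w)+U_t(0)-\gamma^tV^*(s_t),\qquad \E_\eta\bigl[\gamma^{t+1}V^*(s_{t+1})\bigr]=\E_\eta U_t(\eta v_t).
\]
Summing over $t$ gives
\[
G(\eta)-J^*=R(\eta)+\sum_t\E_\eta\bigl[U_t(\eta v_t)-U_t(0)\bigr].
\]
Replacing the bracket by $\eta\,v_t\cdot\nabla U_t(0)$ causes an error of at most $\mu\bar\ell_t\eta^2/2$. Then replacing $\E_\eta$ by $\E$ causes an error of at most $t\mu\bar\ell_t\eta^2$, by \eqref{eq:tv}. Note that $\sum_t(t+\frac12)\bar\ell_t=\Lambda/2$. With $B=\sum_t\E[v_t\cdot\nabla U_t(0)]$, we obtain
\begin{equation}\label{eq:regret}
|G(\eta)-J^*-R(\eta)-\eta B|\le\tfrac12\mu\Lambda\eta^2 .
\end{equation}

\paragraph{Step 4: a differential inequality for the regret.}
Put $S_j=v_j\cdot\psi(w_j-\eta v_j)$. Under $\E_\eta$ and given $\cH_j$, the means of $|S_j|$ and $(|S_j|-a)_+$ are at most $\mu$ and $\Psi(a)$, respectively. In particular, $\E_\eta|S_iS_j|\le\mu^2$ for $i<j$. Lemma~\ref{lem:lr} gives, at every $\eta$,
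\[
R'(\eta)=\sum_t\gamma^t\,\E_\eta\Bigl[A(s_t,x_t)\sum_{j<t}S_j\Bigr],
\]
where \eqref{eq:tv} justifies differentiating term by term.

For finitely many numbers $z_j\ge0$,
\begin{equation}\label{eq:bonf}
\sum_jz_j\le a+\sum_j(z_j-a)_++\frac1a\sum_{i<j}z_iz_j .
\end{equation}
To see this, put $q_j=\min\{z_j/a,1\}$. Bonferroni's inequality for independent events with probabilities $q_j$ gives $\sum_jq_j\le1+\sum_{i<j}q_iq_j$. Now use $z_j=aq_j+(z_j-a)_+$ and $q_j\le z_j/a$.

Apply \eqref{eq:bonf} with $z_j=|S_j|$. Since $0\le A\le\bar cH$, $\sum_tt\gamma^t\le H^2$ and $\sum_t\binom t2\gamma^t\le H^3$, we get
\begin{equation}\label{eq:ode}
|R'(\eta)|\le aR(\eta)+\sigma_a,\qquad \sigma_a:=\bar cH^3\Psi(a)+\bar cH^4\mu^2/a>0 .
\end{equation}
So $\log(aR+\sigma_a)$ is $a$-Lipschitz, and therefore
\begin{equation}\label{eq:gronwall}
aR(\pm1/a)+\sigma_a\le e\,(a\epsilon+\sigma_a).
\end{equation}

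\paragraph{Step 5: conclusion.}
Combining \eqref{eq:replay} and \eqref{eq:regret} gives
\[
\eta(P-B)\le R(\eta)+\tfrac32\mu\Lambda\eta^2+|\eta|\,\tau(|\eta|).
\]
Take $\eta=\pm1/a$ and use \eqref{eq:gronwall} to find
\[
|P-B|\le ea\epsilon+(e-1)\sigma_a+\frac{3\mu\Lambda}{2a}+\tau(1/a).
\]
By \eqref{eq:regret}, $G'(0)=R'(0)+B$. By \eqref{eq:ode}, $|R'(0)|\le a\epsilon+\sigma_a$. Hence
\[
|G'(0)-P|\le(1+e)a\epsilon+e\sigma_a+\frac{3\mu\Lambda}{2a}+\tau(1/a).
\]
Since $u$ was arbitrary, \eqref{eq:reduce} gives \eqref{eq:main}.

For (i), take $a=\epsilon^{-1/2}$. For (ii), take $a=a'+\epsilon^{-1/2}$, use that $\Psi$ is nonincreasing, and take the infimum over $a'\ge0$. For (iii), we have $\mu^2\le I$, and $\Psi(a)\le I/(4a)$ because $(z-a)_+\le z^2/(4a)$. The right side of \eqref{eq:main} is then at most
\[
L_m\Bigl(4a\epsilon+\frac{4\bar cH^4I+2\sqrt I\,\Lambda+\Lambda_2}{a}\Bigr),
\]
whose minimum over $a$ is $K_I\sqrt\epsilon$. \qed

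\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts, $\cS=\R^k$, $s_0\sim\nu$ and $s_{t+1}=\kappa+w_t$, and we work at $\kappa=0$. Every state then has law $\nu$. The costs below are bounded with bounded first and second derivatives, so the models are smooth and satisfy Assumption~\ref{ass:noise}.

\paragraph{Part (a).}
The density $p_1$ of the first coordinate lies in $W^{1,1}(\R)$, so we may take it to be bounded and continuous. Choose $z$ with $p_1(z)>0$, and put $\phi(s)=\tanh(s^1-z)$. Let the mode be $x=(x^1,x^2)\in\{0,1\}^2$, with cost $1+x^1+x^2\phi(s)$.

Consider policies that set the two bits to one independently, with probabilities $q_1(s)$ and $q_2(s)$. The modes do not affect the state, so
\begin{equation}\label{eq:two}
J-J^*=H\!\int\bigl(q_1+q_2\phi+(-\phi)_+\bigr)d\nu,\qquad
\cC=\gamma H\!\int\bigl(q_1\psi+q_2(\phi\psi-\nabla\phi)\bigr)d\nu .
\end{equation}
Both expressions are continuous under bounded a.e.\ convergence of $q_1$ and $q_2$. Any such policy is a limit of regular ones: mollify $q_i$, then replace it by $\theta+(1-2\theta)q_i$ for small $\theta>0$. It therefore suffices to find two Borel policies with gap at most $\epsilon/2$ whose cross terms are at least fixed multiples of $\sqrt\epsilon$ and of $\omega(\epsilon)$, respectively.

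For $q_2=\one\{s^1\le z+h\}$ with $h\ge0$,
\begin{gather*}
\int\bigl(q_2\phi+(-\phi)_+\bigr)d\nu\le\tfrac12\|p_1\|_\infty h^2,\\
\int q_2(\phi\psi-\nabla\phi)\,d\nu=-\int q_2\nabla(\phi p)\,ds=-\tanh(h)\,p_1(z+h)\,(1,0,\dots,0).
\end{gather*}
For the first policy, take $q_1=0$ and $h=(\epsilon/(H\|p_1\|_\infty))^{1/2}$. Its gap is at most $\epsilon/2$, and $\|\cC\|\ge\gamma Hp_1(z)h/2$ for small $\epsilon$.

For the second policy, take $h=0$, so that $q_2$ contributes to neither the gap nor the cross term in \eqref{eq:two}. Let $\delta=\epsilon/(2H)<1$, and let $a\ge0$ be a $(1-\delta)$-quantile of $\|\psi\|$ under $\nu$. Choose $q$ with $\one\{\|\psi\|>a\}\le q\le\one\{\|\psi\|\ge a\}$ and $\int q\,d\nu=\delta$. Then
\[
\int q\|\psi\|\,d\nu=a\delta+\int(\|\psi\|-a)_+\,d\nu\ge a\delta+\Psi(a)\ge\frac{\omega(\epsilon)}{2H}.
\]
We have $\|\psi\|\le\sum_i\bigl((\psi_i)_++(-\psi_i)_+\bigr)$. So for some coordinate $i$ and some sign, $q_1=q\,\one\{\pm\psi_i>0\}$ satisfies $|\int q_1\psi_i\,d\nu|\ge\omega(\epsilon)/(4kH)$. This policy has gap at most $\epsilon/2$ and $\|\cC\|\ge\gamma\,\omega(\epsilon)/(4k)$.

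\paragraph{Part (b).}
Let $\cX=\{0,1\}$, with cost $x$. A regular policy with $\pi(1\mid s)=q(s)$ has gap $H\int q\,d\nu$ and cross term $\gamma H\int\nabla q\,d\nu$.

Suppose no $K_0$ as in (b) exists. The supremum of $\|\cC\|$ over regular $\epsilon$-best responses is monotone in $\epsilon$, so it then tends to zero. It follows that
\begin{equation}\label{eq:null}
\int q_n\,d\nu\to0\quad\Longrightarrow\quad\int\nabla q_n\,d\nu\to0
\end{equation}
for any smooth functions $q_n:\R^k\to[0,1]$, each with bounded gradient. Indeed, $1/n+(1-2/n)q_n$ defines a regular policy for $n\ge3$. We show that \eqref{eq:null} forces $\nu$ to have a $W^{1,1}$ density.

First, $\int\nabla\varphi\,d\nu$ is bounded over $\varphi\in C_c^\infty$ with $|\varphi|\le1$. Otherwise choose such $\varphi_n$ with $\|\int\nabla\varphi_n\,d\nu\|\ge n$; then $q_n=(1+\varphi_n)/(2n)$ violates \eqref{eq:null}. By the Riesz representation theorem, the distributional gradient $D\nu$ is a finite vector measure. Translating $\nu$ by $z$ therefore changes it by $O(\|z\|)$ in total variation. So the mollifications of $\nu$ converge to $\nu$ in total variation, and $\nu$ has a density.

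Next, let $E$ be a compact Lebesgue-null set. Choose $q_n\in C_c^\infty$ with values in $[0,1]$ converging pointwise to $\one_E$. Then $\int q_n\,d\nu\to0$, so \eqref{eq:null} gives $D\nu(E)=-\lim_n\int\nabla q_n\,d\nu=0$. By inner regularity, $D\nu$ is absolutely continuous. Hence the density of $\nu$ lies in $W^{1,1}$, contrary to the hypothesis of (b). \qed

\subsection{Proof of Corollary~\ref{cor:train}}

Write $\cP_i=\cP(\pi_i,\kappa_i)$. Generate modes under $(\pi_i,\kappa_i)$ and replay them with parameter $\kappa_{i+1}$. They are nonanticipative, so by \eqref{eq:pdl} the replay has expected cost at least $J^*(\kappa_{i+1})$. Taylor's inequality for the replayed costs gives
\[
J^*(\kappa_{i+1})\le J(\pi_i,\kappa_i)+\cP_i\cdot(\kappa_{i+1}-\kappa_i)+\frac\beta2\|\kappa_{i+1}-\kappa_i\|^2\le J^*(\kappa_i)+\epsilon-\frac{\|\cP_i\|^2}{2\beta}.
\]
Summing over $i<N$ and using $0\le J^*\le\bar cH$ yields $\min_{i<N}\|\cP_i\|^2\le2\beta(\bar cH/N+\epsilon)$. Finally, Theorem~\ref{thm:noise}(iii) gives $\|\nabla_\kappa J(\pi_i,\kappa_i)\|\le\|\cP_i\|+K_I\sqrt\epsilon$. \qed

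\end{document}
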